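# Polynomial Time Proper Learning of Strict Deterministic Linear Languages without a Representative Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that strict deterministic linear languages are exactly learnable in polynomial time from membership and equivalence queries alone, with every hypothesis a strict deterministic linear grammar. The algorithm of Tajima and Kotani for this class also needs a representative sample, and earlier methods that need no such sample use nondeterministic hypotheses. If the target has a grammar with $k$ nonterminals, our learner asks $O(k^6)$ equivalence queries and its hypotheses have $O(k^5)$ nonterminals, however long the counterexamples are. It follows that the class is properly PAC learnable with membership queries from a number of examples that does not depend on the distribution. We also obtain a polynomial time learner for deterministic two-tape automata whose hypotheses are deterministic. Finally, we show that a learner with such bounds cannot always return a smallest grammar unless P = NP.

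**Keywords:** learning via queries, linear language, proper learning, PAC learning, two-tape automaton.

## 1 Introduction

Angluin [1] proved that deterministic finite automata can be learned in polynomial time from a minimally adequate teacher (MAT), who answers membership and equivalence queries. Her learner is *proper*: each hypothesis is a device of the same kind as the target.

Several extensions beyond regular languages give up this property. Ishizaka [8] learns simple deterministic languages with more general context-free hypotheses. Shirakawa and Yokomori [13] learn c-deterministic grammars, in which each nonterminal generates a two-sided quotient of the language. Yokomori [17] learns deterministic two-tape automata, but returns a nondeterministic automaton.

Tajima and Kotani [14], following related work with Terada [15], introduced strict deterministic linear grammars. Up to the treatment of the empty word these grammars are c-deterministic. Learning them with nondeterministic hypotheses is therefore essentially covered by [13], and we claim no novelty for that. The learner of [14] is proper, but it must be given a *representative sample*, a set of words whose derivations use all rules of the target grammar. In the PAC model [16] this sample is collected from random examples. The number of examples then grows with $1/d$, where $d$ is the probability of the rarest rule, so it has no bound that holds for all distributions.

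In this paper, we remove the representative sample and keep the learner proper. The size of the hypotheses and the number of equivalence queries depend only on the size of the target. This gives distribution-free proper PAC learning with membership queries, and it gives deterministic hypotheses in Yokomori's problem. To our knowledge, no polynomial time proper MAT learner was known for either class.

The difficulty is that each nonterminal works at one end of the word, and a counterexample does not tell which end is right. We search from each candidate nonterminal at both ends. If one search stays small, it becomes part of the hypothesis. If both grow large, one of them has met a state of the target that was missing from our candidates.

We use several known techniques. Observation tables are from [1], and binary search in a counterexample is from Rivest and Schapire [12]. Adding many candidates at once, of which at least one is correct, is familiar from [8]. Describing a configuration by a state and a word pending at one head is familiar from equivalence tests for two-tape automata [3, 7]. Searching until a small region must have been left is also used in local cut algorithms [6].

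## 2 Preliminaries

Let $\Sigma$ be a finite alphabet and $\lambda$ the empty word. A *context* is a pair $c=(u,v)\in\Sigma^*\times\Sigma^*$. We put $|c|=|u|+|v|$ and $c[w]=uwv$. Contexts form a monoid under
$$(u,v)(x,y)=(ux,\,yv),$$
with identity $1=(\lambda,\lambda)$, and $(cd)[w]=c[d[w]]$. A context $d$ is a *prefix* of $c$ if $c=de$ for some context $e$. Thus $(u',v')$ is a prefix of $(u,v)$ exactly when $u'$ is a prefix of $u$ and $v'$ is a suffix of $v$.

There are two *sides*, $\ell$ and $r$. Their *moves* are
$$\Gamma_\ell=\{(a,\lambda)\mid a\in\Sigma\},\qquad \Gamma_r=\{(\lambda,a)\mid a\in\Sigma\}.$$
Moves of different sides commute. A *tree of side $s$* is a finite prefix-closed subset of $\Gamma_s^*$ that contains $1$.

The *residual* of a language $L$ by a context $c$ is $c^{-1}L=\{w\mid c[w]\in L\}$. We have $(cd)^{-1}L=d^{-1}(c^{-1}L)$.

## 3 Our Target Language

**Definition 1 ([14]).** A grammar $G=(V,\Sigma,R,S)$ is a *strict deterministic linear grammar* if its rules have the shapes $A\to aB$, $A\to Ba$ and $A\to a$, where $A,B\in V$ and $a\in\Sigma$, and the following hold for each $A\in V$.

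- $A$ does not have rules of both of the first two shapes.
- For each letter $a$, $A$ has at most one rule of the first two shapes that contains $a$.

As in Example (1) of [14], rules $A\to a$ may accompany either shape. We write $L_G(A)$ for the language generated from $A$, and **strict-det** for the class of languages generated by these grammars.

It is convenient to work with the corresponding automata. They have been studied as deterministic linear automata and deterministic biautomata, and their language class is called 2detLIN [2, 9, 11]. Nagy [11] characterizes this class in terms of contexts and their residuals.

**Definition 2.** A *two-head automaton* consists of a finite set $Q$ of states, a start state $q_0$, a set $F\subseteq Q$ of final states, a side $\sigma(q)$ for each state $q$, and a successor $\tau(q,\gamma)\in Q$ for each state $q$ and each $\gamma\in\Gamma_{\sigma(q)}$. The languages $L_q$ are defined by
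$$\lambda\in L_q\iff q\in F,\qquad \gamma[w]\in L_q\iff w\in L_{\tau(q,\gamma)}\quad(\gamma\in\Gamma_{\sigma(q)}).$$
The automaton accepts $L_{q_0}$.

A *run* is a sequence of moves $\gamma_1,\dots,\gamma_j$, $j\ge0$, with $\gamma_i\in\Gamma_{\sigma(q_{i-1})}$ and $q_i=\tau(q_{i-1},\gamma_i)$. The context $c=\gamma_1\cdots\gamma_j$ is called a *trace* of $q_j$. It satisfies
$$c^{-1}L_{q_0}=L_{q_j}.\tag{1}$$
Every word $w$ has a unique run with $(\gamma_1\cdots\gamma_{|w|})[\lambda]=w$, and $w$ is accepted exactly when this run ends in $F$.

**Lemma 1.**
(a) The language of a strict deterministic linear grammar with $k$ nonterminals is accepted by a two-head automaton with $2k+2$ states.
(b) A two-head automaton that rejects $\lambda$ can be converted in polynomial time to an equivalent strict deterministic linear grammar with one nonterminal for each state.

*Proof.* (a) Add a nonterminal $\bot$ without rules. The states are the pairs $(A,b)$ with $A\in V\cup\{\bot\}$ and $b\in\{0,1\}$. The start state is $(S,0)$. The state $(A,b)$ is final if $b=1$. It has side $r$ if $A$ has a rule $A\to Ba$, and side $\ell$ otherwise.

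On the move with letter $a$, the state $(A,b)$ goes to $(B,b')$. Here $B$ is the nonterminal in the rule $A\to aB$ or $A\to Ba$, or $\bot$ if there is no such rule, and $b'=1$ exactly when $A\to a$ is a rule. By induction on word length, $L_{(A,0)}=L_G(A)$ and $L_{(A,1)}=L_G(A)\cup\{\lambda\}$.

(b) If $q$ goes to $q'$ on the move with letter $a$, take the rule $q\to aq'$ or $q\to q'a$ according to the side of $q$. Also take $q\to a$ if $q'$ is final. Then $q$ generates $L_q\setminus\{\lambda\}$. □

## 4 Queries and Probabilistic Learning

Let $L$ be the target language. The learner knows $\Sigma$ and may ask the following queries.

**Membership query.** For a word $w$, the teacher returns $\mathit{MEM}(w)$, which is $1$ if $w\in L$ and $0$ otherwise.

**Equivalence query.** For a hypothesis $H$, the teacher accepts if $L(H)=L$. Otherwise the teacher returns an arbitrary word on which $L(H)$ and $L$ differ.

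A learner for **strict-det** is *proper* if its output and all hypotheses in its equivalence queries are strict deterministic linear grammars.

**Definition 3.** A *probabilistic learner with queries* receives $\varepsilon,\delta\in(0,1)$. It may ask membership queries and draw independent labelled examples from an unknown distribution $D$ on $\Sigma^*$. For every $D$, with probability at least $1-\delta$, its output must differ from $L$ on a set of $D$-probability at most $\varepsilon$.

The result that we improve is the following. It is not used in our proofs.

**Theorem 1 (Tajima and Kotani [14]).** The class **strict-det** has a polynomial time proper exact learner that uses membership queries, equivalence queries and a representative sample.

The probabilistic learner of [14] obtains the representative sample by drawing more than $\frac1d\ln\frac{|R|}{\delta}$ examples. Here $d$ is the minimum, over the rules of the target grammar, of the probability that a random example uses the rule. This number can be arbitrarily small, or zero, even for a fixed target.

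## 5 A Substitute for a Representative Sample

In Sections 5 and 6 we fix a two-head automaton $M$ with $n$ states that accepts $L$. Traces are traces of $M$.

A representative sample supplies a trace of every useful nonterminal. The next lemma lets the learner find missing traces by itself, starting from any context.

**Lemma 2.** For every context $c$ there is a side $s$ with the following property. Let $Z$ be a tree of side $s$ such that the residuals $(cz)^{-1}L$, $z\in Z\setminus\{1\}$, take more than $n|c|$ different values. Then $cz$ is a trace for some $z\in Z\setminus\{1\}$.

*Proof.* Let $d$ be a longest trace that is a prefix of $c$, and write $c=de$. Let $s$ be the side of the state reached by $d$, and let $s'$ be the other side. If $e$ had a letter on side $s$, then $e=\gamma e'$ for some $\gamma\in\Gamma_s$, and $d\gamma$ would be a longer trace that is a prefix of $c$. Hence $e$ is a sequence of moves of side $s'$, possibly empty.

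Let $Z$ be a tree of side $s$, and suppose that no $cz$ with $z\in Z\setminus\{1\}$ is a trace. We claim that every $z\in Z$ has a factorization
$$cz=d_ze_z,$$
where $d_z$ is a trace of a state of side $s$ and $e_z$ is a final segment of the sequence $e$.

For $z=1$ take $d$ and $e$. Suppose that the claim holds for $z$ and that $z\gamma\in Z$. Since $\gamma$ commutes with $e_z$, we have $cz\gamma=(d_z\gamma)e_z$, and $d_z\gamma$ is a trace. While the first factor reaches a state of side $s'$, transfer the first move of the second factor to it. The first factor remains a trace. The second factor is never empty, because $cz\gamma$ is not a trace. So the process stops at a state of side $s$, which proves the claim for $z\gamma$.

For $z\ne1$ the segment $e_z$ is nonempty, and by (1) we have $(cz)^{-1}L=e_z^{-1}L_q$ for some state $q$. There are at most $n|e|\le n|c|$ languages of this form. □

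The learner does not know the side $s$, so it grows a tree on each side. The threshold $n|c|$ causes a second problem. Contexts found in the trees can be about $n$ times longer than $c$, so repeated use of the lemma could make the threshold exponential. The algorithm therefore replaces a context by a short one before each use.

## 6 The Learning Algorithm

We describe a procedure LEARN($N$), where $N\geq1$ is a guess for an upper bound on $n$.

**[Pivots and tests.]** The procedure keeps a finite set $P$ of contexts, called *pivots*, and a finite set $T$ of words, called *tests*. Initially $P=\{1\}$ and $T=\{\lambda\}$. Both sets only grow. For contexts $c$ and $d$, define
$$c\sim d\iff \mathit{MEM}(c[t])=\mathit{MEM}(d[t])\ \text{ for all }t\in T.$$
Contexts with the same residual are always equivalent.

Let $\mathit{Pre}$ be the set of all prefixes of pivots. The *class graph* has the $\sim$-classes of $\mathit{Pre}$ as its vertices. Whenever $\gamma$ is a move and $g,g\gamma\in\mathit{Pre}$, it has an edge from the class of $g$ to the class of $g\gamma$. A pivot is *near* if its class is reachable from the class of $1$ by fewer than $N$ edges. The pivot $1$ is always near. These notions always refer to the current $P$ and $T$.

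**[Trees construction.]** For each pivot $p$ and side $s$ the procedure keeps a tree $Z_p^s$ of side $s$, initially $\{1\}$. A tree is *full* if it has $N^2$ elements other than $1$.

A *gap* of $Z_p^s$ is a context $z\gamma$, with $z\in Z_p^s$ and $\gamma\in\Gamma_s$, such that $pz\gamma$ is equivalent neither to a near pivot nor to any $pz'$ with $z'\in Z_p^s\setminus\{1\}$. In particular, a gap is not in the tree. The procedure inserts gaps, one at a time, until each tree of each near pivot is full or has no gap.

**[Making a hypothesis.]** Suppose that every near pivot has a tree that is not full. From each class that contains a near pivot, choose one near pivot, and choose $1$ in its own class. For each chosen pivot $p$, choose a side $s(p)$ whose tree is not full. This tree has no gap.

The hypothesis $H$ has the states $(p,z)$, where $p$ is a chosen pivot and $z\in Z_p^{s(p)}$. The start state is $(1,1)$. The state $(p,z)$ has side $s(p)$ and *label* $pz$, and it is final if $\mathit{MEM}((pz)[\lambda])=1$. On a move $\gamma\in\Gamma_{s(p)}$ it goes

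- to $(p',1)$, if $pz\gamma\sim p'$ for a chosen pivot $p'$, and
- otherwise to a state $(p,z')$ with $z'\ne1$ and $pz\gamma\sim pz'$.

One of the two cases applies because there is no gap. So $H$ is a two-head automaton.

**[Processing a counterexample.]** Let $w$ be a counterexample of length $j$. Let $\gamma_1,\dots,\gamma_j$ be the run of $H$ on $w$, and let $y_0,\dots,y_j$ be the labels of the states visited. Put
$$t_i=(\gamma_{i+1}\cdots\gamma_j)[\lambda],\qquad b_i=\mathit{MEM}(y_i[t_i])\qquad(0\le i\le j).$$
Then $b_0=\mathit{MEM}(w)$, while $b_j$ is the answer of $H$ on $w$. So $b_0\neq b_j$, and binary search finds an $i$ with $b_{i-1}\ne b_i$. The procedure adds $t_i$ to $T$. This test separates $y_{i-1}\gamma_i$ from $y_i$, which were equivalent before.

**[Shortening a pivot.]** Suppose instead that both trees of some near pivot $p$ are full. Put $Y=(Z_p^\ell\cup Z_p^r)\setminus\{1\}$. Take a path of $j<N$ edges in the class graph from the class of $1$ to the class of $p$. Let its $i$-th edge come from $g_i,\,g_i\gamma_i\in\mathit{Pre}$, and put $c=\gamma_1\cdots\gamma_j$. There are two cases.

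1. $cz\sim pz$ for all $z\in Y$. Then the procedure makes an *extension*. It adds all $cz$ with $z\in Y$ to $P$, and it resets both trees of every pivot to $\{1\}$.
2. There are $z\in Y$ and $t\in T$ such that $w=z[t]$ satisfies $\mathit{MEM}(c[w])\ne\mathit{MEM}(p[w])$. Put $w_i=(\gamma_i\cdots\gamma_j)[w]$ for $1\le i\le j+1$, so that $w_{j+1}=w$. The procedure adds to $T$ one word $w_i$ that splits a class of $\mathit{Pre}$. Lemma 4 shows that such a word exists.

Fig. 1 puts these steps together.

```
LEARN(N)
begin
  P := {1};  T := {λ};  both trees of the pivot 1 := {1};
  repeat
    while a near pivot has a non-full tree with a gap do
      insert the gap into that tree;
    if every near pivot has a non-full tree then
      make the hypothesis H and ask an equivalence query;
      if H is accepted then return H
      else add the test obtained from the counterexample;
    else
      take a near pivot p with two full trees; compute Y and c;
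      if cz ~ pz for all z in Y then
        if N-1 extensions have been made then return "fail"
        else make the extension;
      else add a test that splits a class of Pre;
  forever
end.
```
**Fig. 1.** The learning procedure for a given bound $N$

We now prove correctness and bound the running time. The lemmas below use only that membership answers are correct and that each returned counterexample is a true counterexample. They remain valid if the teacher sometimes accepts a wrong hypothesis.

**Lemma 3.** At all times, for every pivot $p$ and side $s$, the contexts $pz$ with $z\in Z_p^s\setminus\{1\}$ are pairwise inequivalent, and none of them is equivalent to a near pivot.

*Proof.* The statement is vacuous at the start and after an extension. Inserting a gap preserves it by the definition of a gap.

Adding a test refines $\sim$ and leaves $\mathit{Pre}$ unchanged. A path in the new class graph projects to a walk of the same length in the old one, so no new pivot becomes near. Hence adding a test also preserves the statement. □

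**Lemma 4.**
(a) In case 2 of the shortening step, some $w_i$ splits a class of $\mathit{Pre}$.
(b) The test obtained from a counterexample either splits a class of $\mathit{Pre}$ or creates a gap in a non-full tree of a near pivot.

*Proof.* (a) Put $f_1=1$, $f_{i+1}=g_i\gamma_i$ for $1\le i\le j$, and $g_{j+1}=p$. All $f_i$ and $g_i$ belong to $\mathit{Pre}$, and $f_i\sim g_i$ because the edges form a path. Moreover,
$$f_1[w_1]=c[w],\qquad g_i[w_i]=f_{i+1}[w_{i+1}]\ \ (1\le i\le j),\qquad g_{j+1}[w_{j+1}]=p[w].$$
If $\mathit{MEM}(f_i[w_i])=\mathit{MEM}(g_i[w_i])$ held for every $i$, we would get $\mathit{MEM}(c[w])=\mathit{MEM}(p[w])$. So some $w_i$ separates $f_i$ from $g_i$.

(b) Write $\sim$ and $\sim'$ for the equivalences before and after the test is added. There is a transition of $H$, from a state $(p,z)$ on a move $\gamma$ to a state with label $y$, such that
$$pz\gamma\sim y\quad\text{and}\quad pz\gamma\not\sim' y.$$
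Suppose that no class of $\mathit{Pre}$ is split. Then the class graph and the near pivots are unchanged. Let $X$ consist of the near pivots and the contexts $pz'$ with $z'\in Z_p^{s(p)}\setminus\{1\}$. By the construction of $H$ we have $y\in X$.

If $z\gamma$ is not a gap of $Z_p^{s(p)}$ after the test is added, then $pz\gamma\sim' x$ for some $x\in X$. Hence $x\sim y$. By Lemma 3, either $x=y$ or both are near pivots. In both cases $x\sim' y$, since no class of $\mathit{Pre}$ was split. This gives $pz\gamma\sim' y$, a contradiction. So $z\gamma$ is a gap of this tree, which is not full. □

**Lemma 5.** If $N\ge n$, then LEARN($N$) does not return "fail".

*Proof.* Call a state of $M$ *captured* if some pivot is a trace of it. The start state is captured from the beginning, and captured states remain captured.

We first show that a pivot that is a trace is always near. Let $\gamma_1,\dots,\gamma_j$ be its run, with states $q_0,\dots,q_j$. Each product $\gamma_1\cdots\gamma_i$ belongs to $\mathit{Pre}$, and by (1) its class depends only on $q_i$. Thus each visited state determines a vertex of the class graph, and each transition used determines an edge. Removing cycles from $q_0,\dots,q_j$ leaves at most $n-1<N$ transitions. So the pivot is near.

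Now suppose that case 1 of the shortening step occurs, with pivot $p$ and context $c$. Let $s$ be the side given by Lemma 2 for $c$. The tree $Z_p^s$ is full, and $cz\sim pz$ for each of its elements $z\ne1$. By Lemma 3 these $N^2$ contexts $cz$ are pairwise inequivalent, so their residuals are distinct. Since
$$n|c|\le N(N-1)<N^2,$$
Lemma 2 shows that one of them, $cz$, is a trace of some state $q$.

If $q$ were already captured, some near pivot would have the same residual as $cz$. That pivot would be equivalent to $pz$, contrary to Lemma 3. So the extension captures a new state. Consequently case 1 occurs at most $n-1$ times, whereas failure requires it to occur $N$ times. □

**Lemma 6.** Let $m\ge2$ bound the lengths of the counterexamples. For every $N$, LEARN($N$) terminates in time polynomial in $N$, $|\Sigma|$ and $m$. It asks $O(N^6)$ equivalence queries and $O(|\Sigma|N^{12}+N^6\log m)$ membership queries. Every hypothesis has at most $2N^5$ states.

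*Proof.* There are at most $N-1$ extensions, and each adds at most $2N^2$ pivots. Hence $|P|\le2N^3$. A tree that is not full has at most $N^2$ elements, so a hypothesis has at most $2N^5$ states.

Consider an extension with $c=(u,v)$, where $|u|,|v|<N$. A prefix of $cz$ with $z\in Z_p^r$ has a prefix of $u$ as its first component. Its second component is a proper suffix of $v$, or a word $yv$ with $(\lambda,y)\in Z_p^r$. So the right tree contributes at most $N(N+N^2)\le 2N^3$ prefixes. The same holds for the left tree. Therefore $|\mathit{Pre}|\le4N^4$.

The number of classes of $\mathit{Pre}$ never decreases, so at most $4N^4$ tests split a class. In a period without extensions there are at most $2|P|N^2\le4N^5$ insertions into trees. Hence there are at most $4N^6$ insertions in total. By Lemma 4, each added test splits a class or is followed at once by an insertion. Thus $|T|=O(N^6)$. Every pass through the main loop except the last adds a test or makes an extension. So there are $O(N^6)$ passes and $O(N^6)$ equivalence queries.

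The contexts on which tests are evaluated are of three kinds.

- There are $O(N^4)$ elements of $\mathit{Pre}$.
- There are $O(|\Sigma|N^6)$ contexts $pz$ and $pz\gamma$ arising from trees.
- Each shortening step uses $2N^2$ contexts $cz$. There are $O(N^4)$ such steps, because each splits a class, makes an extension or ends the procedure.

If answers are stored, these contexts need $O(|\Sigma|N^{12})$ membership queries. The binary searches need $O(N^6\log m)$ more, and the searches of Lemma 4(a) need $O(N^5)$.

All these contexts have length $O(N^2)$. A test taken from a counterexample has length at most $m$. A test made in a shortening step is at most $N+N^2$ letters longer than an earlier test. So all tests have length $m+O(N^6)$. The remaining work consists of table comparisons, graph searches and runs of $H$, and takes polynomial time. □

Our main result follows.

**Theorem 2.** The class **strict-det** is properly and exactly learnable in deterministic polynomial time from membership and equivalence queries alone. More precisely, suppose that the target has a strict deterministic linear grammar with $k$ nonterminals, and let $m\geq 2$ bound the lengths of the counterexamples. Without knowing $k$ or $m$, the learner

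1. runs in time polynomial in $k$, $|\Sigma|$ and $m$,
2. asks $O(k^6)$ equivalence queries and $O(|\Sigma|k^{12}+k^6\log m)$ membership queries, and
3. uses only hypotheses with $O(k^5)$ nonterminals.

The same holds for two-head automata, with states in place of nonterminals.

*Proof.* Run LEARN($N$) for $N=1,2,4,\dots$ until a hypothesis is accepted. Every call terminates by Lemma 6. By Lemma 5, a call with $N\geq n$ does not fail. So all calls have $N<2n$, and summing the bounds of Lemma 6 proves the statement for automata.

For grammars we may take $n=2k+2$ by Lemma 1(a). The start state of every hypothesis has label $1$, so it is not final, as $\lambda\notin L$. Lemma 1(b) therefore converts every hypothesis to an equivalent strict deterministic linear grammar. □

Since the size of the hypotheses does not depend on the counterexamples, the counting argument of Blumer et al. [4] applies.

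**Theorem 3.** The class **strict-det** has a proper probabilistic learner with queries that, under every distribution, draws
$$O\!\left(\frac{|\Sigma|\,k^5\log(k+1)+\log(1/\delta)}{\varepsilon}\right)$$
examples. It does not need to know $k$. Its running time is polynomial in $k$, $|\Sigma|$, $1/\varepsilon$, $\log(1/\delta)$ and the length of the longest example drawn.

*Proof.* For $i\ge0$ put $h_i=2\cdot2^{5i}$. Two-head automata with at most $h_i$ states accept at most $K_i=4^{h_i}h_i^{|\Sigma|h_i}$ different languages. Put
$$r_i=\left\lceil\frac1\varepsilon\left(\ln K_i+\ln\frac{2^{i+1}}{\delta}\right)\right\rceil.$$
Run the learner of Theorem 2, using one sequence of random examples. During LEARN($2^i$), answer an equivalence query with a misclassified word among the first $r_i$ examples. If there is none, accept.

By Lemmas 5 and 6, the learner stops with $2^i<2n\le4k+4$, whatever the examples are. This gives the bounds on examples and time.

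A fixed language of error greater than $\varepsilon$ agrees with $r_i$ examples with probability at most $e^{-\varepsilon r_i}$. So the probability of accepting such a language is at most
$$\sum_{i\ge0}K_ie^{-\varepsilon r_i}\le\sum_{i\ge0}\frac{\delta}{2^{i+1}}=\delta.\qquad\square$$

## 7 Two-Tape Automata

A *deterministic two-tape automaton* has finitely many states, each assigned to one of two tapes, and a partial transition function on $\Sigma$ and an endmarker $\dashv$. On input $(x,y)$ its tapes hold $x{\dashv}$ and $y{\dashv}$. In each step it reads the next symbol of the tape assigned to its state. It accepts if it reads both tapes completely and is then in a final state. Membership queries and counterexamples are now pairs of words.

**Theorem 4.** Deterministic two-tape automata are exactly learnable in polynomial time from membership and equivalence queries, with deterministic two-tape automata as hypotheses. For a target with $n$ states, the learner asks $O(n^6)$ equivalence queries, and each hypothesis has $O(n^{10})$ states.

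*Proof.* Let $\rho$ be the target relation. Let $\mathtt 0$ and $\mathtt 1$ be new letters, called digits, and let $\tilde y$ denote the reversal of $y$. Put
$$L_\rho=\{x\,\mathtt 0^j\mathtt 1^j\,\tilde y\mid (x,y)\in\rho,\ j\ge1\}.$$
A two-head automaton with $O(n)$ states accepts $L_\rho$. It simulates the target, taking the first $\mathtt0$ on the left and the first $\mathtt1$ on the right as endmarkers, and rejects if a head meets the other digit first. If the target accepts, it checks that the rest has the form $\mathtt0^i\mathtt1^i$.

We run the automaton learner of Theorem 2 on $L_\rho$. A membership query for $L_\rho$ needs at most one membership query for $\rho$.

Let $H$ be a hypothesis with $h$ states, and put $K=h+1$. We define a two-tape automaton $H'$. On input $(x,y)$ it simulates $H$ on $w=x\,\mathtt0^K\mathtt1^K\,\tilde y$ and counts the digits read on each side. The simulation stops as soon as

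- (a) a digit has been read on each side, or
- (b) $K$ digits have been read on one side and none on the other.

One of these events must occur. Up to that point $H$ reads only letters of $x\mathtt0^K$ on the left and only letters of $\mathtt1^K\tilde y$ on the right.

The first digit on a side is simulated by reading the endmarker. Later digits need no input. There are fewer than $K$ such steps, and they are merged into the preceding transitions. In case (a), both tapes have been read and the counts determine the unread part of $w$, so $H'$ can give the answer of $H$ on $w$. In case (b), $H'$ rejects. Thus $H'$ is deterministic, has $O(h^2)$ states, and can be built in polynomial time.

We submit $H'$ to the teacher and stop if it is accepted. Otherwise let $(x,y)$ be the counterexample, and define $w$ as above. If $H$ misclassifies $w$, we return $w$ to the learner.

If $H$ classifies $w$ correctly, case (b) must have occurred. Then $H'$ rejects $(x,y)$, so $(x,y)\in\rho$ and $H$ accepts $w$. Consider the $K>h$ moments just after a digit is read in the simulation. At two of them $H$ is in the same state. Let $c_1$ and $c_2$ be the contexts read by the earlier and the later moment, and write $w=c_2[w']$. Then $H$ also accepts $c_1[w']$. This word has $K$ digits of one kind and fewer of the other, so it is not in $L_\rho$. We return it to the learner.

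In both cases the learner receives a true counterexample of length at most $|x|+|y|+2K$, where $K=O(n^5)$. Lemmas 5 and 6 now give termination and the stated bounds. □

## 8 Smallest Hypotheses

Angluin's learner returns a smallest automaton. We show that Theorem 2 cannot be strengthened in this way when the alphabet is part of the input.

**Theorem 5.** Let $k$ be the least number of nonterminals in a strict deterministic linear grammar for the target. Suppose that a deterministic proper learner uses hypotheses of size polynomial in $k$ and $|\Sigma|$, runs in time polynomial in $k$, $|\Sigma|$ and $m$, and always outputs a correct grammar with $k$ nonterminals. Then P = NP.

*Proof.* We reduce from minimum vertex cover, which is NP-hard [10]. Let $(U,E)$ be a simple graph with $E\neq\emptyset$, and let $\kappa$ be the size of a smallest vertex cover. Denote the endpoints of an edge $e$ by $u_e$ and $v_e$. Over $\Sigma=U\cup E\cup\{a,b\}$, put
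$$L=\bigcup_{e\in E}\{e\,a\,u_e\,e,\ \ e\,v_e\,b\,e\}.$$
We claim that
$$1+2|E|+\kappa\ \le\ k\ \le\ 3+2|E|+\kappa.\tag{2}$$

For the upper bound, let $W$ be a smallest vertex cover. Take the rules $C_x\to x$ for $x\in W\cup\{a,b\}$. For each edge $e$, take $S\to eA_e$ and $A_e\to B_ee$. If $u_e\in W$, take $B_e\to aC_{u_e}$ and $B_e\to v_eC_b$. Otherwise take $B_e\to C_au_e$ and $B_e\to C_{v_e}b$. This is a strict deterministic linear grammar for $L$.

For the lower bound, apply Lemma 1(a) to any such grammar $G$ for $L$. A residual of $L$ by a trace of length at most $3$ does not contain $\lambda$. If it is nonempty, it therefore equals $L_G(A)$ for a nonterminal $A$ of $G$. So it suffices to count these residuals.

Assume that the start state has side $\ell$, the other case being symmetric. The residuals include $L$ and, for each edge $e$, the language $\{au_ee,\ v_ebe\}$. Consider the state reached by the trace $(e,\lambda)$.

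- If it has side $\ell$, the residuals include $\{u_ee\}$ and $\{be\}$. Call such an edge *costly*.
- If it has side $r$, the residuals include $\{au_e,\ v_eb\}$. After one more move they also include $\{u_e\}$ or $\{v_e\}$.

Let $j$ be the number of costly edges, and let $W_0$ be the set of vertices $x$ for which $\{x\}$ is among the residuals. Apart from the languages $\{x\}$, the residuals listed for different edges are distinct. So there are at least $1+2|E|+j+|W_0|$ residuals. The set $W_0$, together with one endpoint of each costly edge, is a vertex cover. Hence $j+|W_0|\ge\kappa$, which proves (2).

A teacher for $L$ can be simulated in polynomial time. To answer an equivalence query, first test the $2|E|$ words of $L$. Then intersect the hypothesis with a finite automaton for the complement of $L$, and search for a shortest word of the resulting linear grammar. Such a word, if it exists, has length polynomial in the sizes of the hypothesis and of $L$. By the assumption on hypothesis size, all counterexamples have polynomial length. So the learner computes $k$ in polynomial time.

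Finally, apply the construction to three disjoint copies of a given graph. Then $\kappa$ is a multiple of $3$, so (2) determines it from $k$. □

## 9 Conclusions

Strict deterministic linear grammars are properly learnable in polynomial time from a minimally adequate teacher. The representative sample of [14] is not needed, and neither is the dependence of probabilistic learning on the rarest rule. The same algorithm learns the class 2detLIN and, through a reduction, deterministic two-tape automata.

Two problems remain open. First, our polynomials have high degree. Theorem 5 excludes smallest grammars, but leaves a wide gap below our bound of $O(k^5)$ nonterminals. Second, Lemma 2 uses the fact that there are only two sides, so that pending letters lie on one side and the search proceeds on the other. We do not know whether deterministic automata with three or more tapes are properly learnable in polynomial time.
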